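# Exact Jitter Limits for Cloud-Aided $H_\infty$ Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a scalar measurement with an arbitrarily fast time-varying delay can lower the optimal $H_\infty$ level of an on-board filter. The plant is linear and stable up to simple integrators, and each sensor has its own noise. Let $h$ be the width of the delay interval and $\Omega$ the highest worst-case frequency of the on-board problem. We assume that the delayed sensor sees the worst-case modes and that no transient attains the on-board optimum. The second condition always holds for a sufficiently long finite estimation lag, and it holds at zero lag under a linear matrix inequality (LMI) test. Then some filter profits from the delayed data if and only if $h\Omega<2\pi/3$. With time stamps the condition is $h\Omega<\pi$. For linear filters without time stamps, and a single worst-case frequency, it is $h\Omega<2\arctan(\pi/2)$. Without the assumptions on the worst case, we give explicit lower bounds on all three optimal levels, and show that they are attained in a lightly damped limit. The nonlinear design rests on a sharp bound for the $L_1$ mass of a band-limited function near its zeros.

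## 1 Introduction

A connected vehicle can supplement its own sensors with data from the cloud, but these data arrive with a delay that varies and may be unknown. Li, Kolmanovsky, Atkins, Lu and Filev [1] posed the resulting $H_\infty$ filtering problem for a suspension that downloads the road profile. In their simulations the cloud-aided filter beat an on-board filter for short delays and could lose to it for long ones. Such an experiment cannot tell whether the design or the information is at fault. We therefore ask at what delay uncertainty the cloud becomes useless to *every* filter.

For known constant delays, $H_\infty$ estimation has exact solutions [2] and convex design methods [3]. For unknown time-varying delays, designs rely on Lyapunov–Krasovskii functionals [1, 4], integral quadratic constraints [5] or small-gain arguments [6, 7]. These give sufficient conditions, and their failure does not rule out a better filter. Limits on all linear time-invariant (LTI) designs are known for stabilization under an unknown constant delay [8]. Nonlinear processing has been found numerically to help under random sampling jitter [9]. To our knowledge, no exact limit was known for $H_\infty$ filtering under an unknown time-varying delay.

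The main contribution is the following set of necessary and sufficient conditions (Theorem 3). They hold when the on-board worst case is a persistent oscillation that the cloud sensor can see.

| Filter class | The cloud lowers the optimal level if and only if |
|---|---|
| linear, delay unknown (one worst-case frequency) | $h\Omega<2\arctan(\pi/2)\approx2.008$ |
| arbitrary, delay unknown | $h\Omega<2\pi/3\approx2.094$ |
| arbitrary, time stamps available | $h\Omega<\pi$ |

The thresholds do not depend on the mean delay or on the noise level of the cloud channel. Between the first two, every linear filter is useless, time-varying ones included, while a filter that clips the cloud signal succeeds. We also determine the largest factor by which each class can reduce the level (Theorems 1 and 4).

The constant $\pi$ is the familiar maximal-gap condition of irregular sampling [10]. The constant $2\pi/3$ comes from an inequality that may be of separate interest (Theorem 2). It resembles the $L_1$ concentration bounds of Donoho and Logan [11], but concerns a neighbourhood of the function's own zeros, with no density assumption. Its proof uses Korneichuk's $\Sigma$-rearrangement [12].

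Section 2 formulates the problem. Section 3 derives the performance limits and the inequality. Section 4 constructs the filters. Section 5 treats the suspension, and Section 6 concludes.

## 2 Problem formulation

Consider the real system
$$
\dot x=Ax+Bu,\qquad z=Ex,\qquad y_0=C_0x+v_0,\qquad y_1(t)=C_1x(t-\tau(t))+v_1(t). \tag{1}
$$
Here $y_0$ is measured on board, $y_1$ is the scalar cloud signal, and $u,v_0,v_1\in L_2(\mathbb R)$ are disturbances. Noise levels are absorbed into $C_0$ and $C_1$. All signals vanish for sufficiently negative $t$. We put $w=(u,v_0)$ and write $\|\cdot\|$ for the $L_2$ norm. The letters $c$ and $C$ denote positive constants.

**Assumption 1.** The delay is any measurable function with $\tau_m\le\tau(t)\le\tau_M$. Negative values, which model data sent in advance, are allowed.

Set $h=\tau_M-\tau_m$, $d=h/2$ and $\tau_0=(\tau_m+\tau_M)/2$. Then $\tau=\tau_0+\delta$ with $|\delta|\le d$. We write $S_\delta f(t)=f(t-\delta(t))$.

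**Assumption 2.** The eigenvalues of $A$ lie in the open left half-plane, except possibly for a semisimple eigenvalue at $0$. The pair $(A,B)$ is stabilizable, $(C_0,A)$ is detectable, and $E(sI-A)^{-1}B\not\equiv0$.

Fix a lag $\ell\ge0$; ordinary filtering is $\ell=0$. A filter is a causal map from the data to an estimate $\hat z$, with error $e(t)=z(t-\ell)-\hat z(t)$. Its *level* is the least $\gamma$ such that
$$
\|e\|^2\le\gamma^2(\|w\|^2+\|v_1\|^2)
$$
for all disturbances and delays. We compare four infimal levels:

- $\gamma_0$, over linear filters of $y_0$ alone;
- $\gamma_{\rm lin}$, over linear, possibly time-varying, filters of $(y_0,y_1)$;
- $\gamma_{\rm nl}$, over all filters of $(y_0,y_1)$;
- $\gamma_{\rm ts}$, over all filters of $(y_0,y_1,\tau)$.

Clearly $\gamma_{\rm ts}\le\gamma_{\rm nl}\le\gamma_{\rm lin}\le\gamma_0$.

The noise $v_0=-C_0x$ hides a trajectory from the on-board sensors. Call a nonzero complex pair $(x,u)$ with $i\omega x=Ax+Bu$ a *mode* at frequency $\omega$, and define
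$$
g(\omega)^2=\max_{\text{modes at }\omega}\frac{|Ex|^2}{|u|^2+|C_0x|^2},\qquad \bar g=\max_\omega g(\omega).
$$
Modes that attain $\bar g$, and their frequencies, are called *critical*. The corresponding quantity for transients is
$$
\mu_\ell^2=\sup\frac{\int_{-\infty}^{-\ell}|Ex|^2\,dt}{\int_{-\infty}^0(|u|^2+|C_0x|^2)\,dt}, \tag{2}
$$
taken over nonzero solutions of $\dot x=Ax+Bu$ with $x,u\in L_2(-\infty,0]$. We call the plant **persistent** at lag $\ell$ if the supremum in (2) is not attained.

It is convenient to work in error coordinates. Choose $L$ with $A-LC_0$ Hurwitz, and run the observer $\dot{\bar x}=A\bar x+L\nu$, where $\nu=y_0-C_0\bar x$. Then $x-\bar x=\Phi w$ and $\nu=Vw$, where
$$
\Phi=(sI-A+LC_0)^{-1}[B\ \ {-L}],\qquad V=C_0\Phi+[0\ \ I].
$$
Put $G=E\Phi$, $G_\ell=e^{-s\ell}G$ and $G_c=e^{-s\tau_0}C_1\Phi$.

By stabilizability, $V(i\omega)$ has full row rank, also at $\omega=\infty$. For finite $\omega$, the nonzero vectors of its kernel are the vectors $(u,-C_0x)$ given by the modes. On the imaginary axis define
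$$
\Pi=I-V^*(VV^*)^{-1}V,\qquad W=\bar g^2I-\Pi G^*G\Pi\ \ge\ \bar g^2(I-\Pi). \tag{3}
$$
Then $g$ is the matrix norm of $G\Pi$, so it is continuous and vanishes at infinity. The kernel of $W(i\omega)$ corresponds to the critical modes at $\omega$. Since $W$ is rational and $W(\infty)>0$, there are finitely many nonnegative critical frequencies,
$$
0\le\omega_1<\dots<\omega_k=:\Omega .
$$

We will use two classical results and one lemma on persistence. Let $P_-$ denote restriction to $t\le0$.

**Lemma 1** (distance formula of commutant lifting, transposed; see [13]). *Let $G'\in H_\infty$. Let $V'$ be stable and rational, with full row rank on $i\mathbb R\cup\{\infty\}$. Then*
$$
\inf_{Q\in H_\infty}\|G'-QV'\|_\infty=\sup\{\|P_-G'w\|:\ w\in L_2(-\infty,0],\ \|w\|=1,\ P_-V'w=0\}.
$$
*If $G'$ is rational, then $Q$ may be restricted to rational functions.*

For $(G_\ell,V)$ the right side equals $\mu_\ell$. The filter $\hat z=E\bar x(\cdot-\ell)+Q\nu$ has error $(G_\ell-QV)w$, and $(G_\ell-QV)\Pi=G_\ell\Pi$. Hence
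$$
\gamma_0\le\mu_\ell,\qquad \bar g\le\mu_\ell. \tag{4}
$$

**Lemma 2** (Bernstein's inequality [14]). *If $f\in L_1(\mathbb R)$ has spectrum in $[-b,b]$, then $\|f'\|_1\le b\|f\|_1$.*

**Lemma 3.** *The plant is persistent in each of the following cases.*

1. *The lag $\ell$ is sufficiently large.*
2. *$\ell=0$, and some $X>0$ satisfies*
$$
\begin{bmatrix}A^TX+XA-C_0^TC_0+\bar g^{-2}E^TE&XB\\ B^TX&-I\end{bmatrix}\le0 .
$$
3. *$\ell=0$, $A$ is Hurwitz, and the observability Gramians of $E$ and $C_0$ satisfy $P_E\ge\bar g^2P_{C_0}$.*

Case 1 is a form of the saturation of fixed-lag smoothing studied by Mirkin and Meinsma [15]. Case 3 covers every stable plant with $(E,A)$ observable and sufficiently noisy on-board sensors.

*Proof.* For case 1, put $D=GV^*(VV^*)^{-1}$, so that $G=G\Pi+DV$. Since $\Pi V^*=0$, at each frequency
$$
|G_\ell-QV|^2\le g^2+C|D-e^{s\ell}Q|^2 .
$$
Factor $\det W=|\phi|^2$ with $\phi$ stable, rational and biproper. The least eigenvalue of $W$ is $\bar g^2-g^2$, so $|\phi|^2\le C(\bar g^2-g^2)$.

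Choose a stable rational $D_0$ that agrees with $D$ at infinity and, with multiplicities, at the imaginary zeros of $\phi$. Then $D_1=(D-D_0)/\phi$ has an integrable two-sided impulse response. Truncate this response to $[-\ell,\infty)$ to obtain $D_{1,\ell}$, and take $Q=e^{-s\ell}(D_0+\phi D_{1,\ell})$. As $\ell\to\infty$, $D_{1,\ell}\to D_1$ uniformly on the axis. So for large $\ell$ we have $|G_\ell-QV|<\bar g$ almost everywhere. Every quotient in (2) is then strictly below $\bar g^2\le\mu_\ell^2$.

For the other cases, note that $g<\bar g$ almost everywhere. By Plancherel's theorem, every nonzero $L_2$ trajectory on the whole line satisfies
$$
\|Ex\|^2<\bar g^2(\|u\|^2+\|C_0x\|^2).
$$
Suppose a trajectory attains (2), and continue it with $u=0$ for $t>0$. In case 2, integrating $\frac{d}{dt}x^TXx$ and using $\mu_0\ge\bar g$ gives $x(0)=0$. In case 3, the continuation satisfies $\int_0^\infty|Ex|^2\ge\bar g^2\int_0^\infty|C_0x|^2$. Either way the strict inequality is violated. ∎

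## 3 $H_\infty$ performance analysis

Define three functions of $\theta\ge0$ by
$$
\begin{aligned}
\rho_{\rm lin}(\theta)&=\cos\beta&&\text{for }\theta<2\arctan(\pi/2),\\
\rho_{\rm nl}(\theta)&=\sin(\theta/2)&&\text{for }\theta<2\pi/3,\\
\rho_{\rm ts}(\theta)&=0&&\text{for }\theta<\pi,
\end{aligned}
$$
and let each equal $1$ for all remaining $\theta$. Here $\beta\in(0,\pi/2]$ solves
$$
\beta\tan\beta=\tfrac\pi2\cot(\theta/2)-1, \tag{5}
$$
with $\beta=\pi/2$ at $\theta=0$.

We first describe what jitter can do to a sinusoid of unit frequency, so that $\theta=2d$. For $a\in\mathbb C$ put
$$
f_a(t)=\operatorname{Re}(ae^{it}),\qquad I_a(t)=f_a([t-d,t+d]).
$$
Let $Y_a$ be the set of measurable $2\pi$-periodic functions with $y(t)\in I_a(t)$. Each of them equals $S_\delta f_a$ for a measurable $\delta$: take the least admissible value that fits. The possible first harmonics form the set
$$
\Psi=\Big\{\frac1\pi\int_0^{2\pi}e^{-it}y(t)\,dt:\ y\in Y_1\Big\}.
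$$
Replacing $y(t)$ by $y(-t)$ shows that $\Psi$ is closed under conjugation.

**Lemma 4.** *If $d\ge\arctan(\pi/2)$, then $0\in\Psi$. Otherwise there is $c_*>0$ such that $|\psi-c_*|\le c_*\cos\beta$ for all $\psi\in\Psi$, and some $\psi\in\Psi$ has $|\operatorname{Im}\psi|=|\psi|\cos\beta$.*

*Proof.* The case $d=0$ is trivial, and $\Psi$ grows with $d$. So let $0<d\le\arctan(\pi/2)$.

The midpoint of $I_1(t)$ is even in $t$. Its half-length $b(t)$ is continuous, even, $\pi$-periodic and nondecreasing on $[0,\pi/2]$. Hence, for a constant $c_1$, the support function of $\Psi$ is
$$
s(\varphi)=\max_{\Psi}\operatorname{Re}(e^{-i\varphi}\psi)=c_1\cos\varphi+Z(\varphi),\qquad Z(\varphi)=\frac1\pi\int_0^{2\pi}|\cos(t+\varphi)|\,b(t)\,dt .
$$
The function $Z$ is even, $\pi$-periodic and $C^2$. Moreover $r:=Z''+Z=\frac4\pi b(\frac\pi2-\varphi)$ is nonincreasing on $[0,\pi/2]$. In the variable $\xi=\cos\varphi$,
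$$
\frac{d^2Z}{d\xi^2}=\frac{Z''\sin\varphi-Z'\cos\varphi}{\sin^3\varphi}=\frac1{\sin^3\varphi}\int_0^\varphi\big(r(\varphi)-r(t)\big)\cos t\,dt\le0\qquad(0<\varphi\le\tfrac\pi2).
$$
Since $Z$ is even in $\xi$, it follows that $s$ is concave in $\xi\in[-1,1]$.

For $0\le\alpha\le\pi/2-d$, pointwise optimization over $y$ gives
$$
-s(\pi-\alpha)=\frac2\pi\int_{|t-\alpha|<\pi/2}\cos(t-\alpha)\cos(|t|+d)\,dt=\cos\alpha\cos d-\frac2\pi(\cos\alpha+\alpha\sin\alpha)\sin d .
$$
If $d=\arctan(\pi/2)$, this vanishes at $\alpha=0$. The optimal $y$ is then even, so its harmonic is real and equals $0$.

If $d<\arctan(\pi/2)$, it vanishes at $\alpha=\beta$, and $\beta<\pi/2-d$ because $d\cot d<1$. The tangent line at $\xi=-\cos\beta$ gives
$$
s(\varphi)\le c_*(\cos\varphi+\cos\beta),
$$
with $c_*>0$ because $s(0)\ge1$. The right side is the support function of the stated disc. A maximizer for $\varphi=\pi-\beta$ satisfies $\operatorname{Re}(e^{i\beta}\psi)=0$, which gives the last claim. ∎

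Let $\Sigma$ be the convex hull of the arc $\{e^{iq}:|q|\le d\}$. Then $I_a(t)=\operatorname{Re}(e^{it}a\Sigma)$. By the separation theorem,
$$
I_a(t)\cap I_b(t)\ne\emptyset\ \text{ for all }t\quad\Longleftrightarrow\quad a\Sigma\cap b\Sigma\neq\emptyset. \tag{6}
$$
We then call $a$ and $b$ *compatible*.

**Lemma 5.** *If $d\ge\pi/3$, the three sets $Y_a$ with $a^3=1$ have a common element. If $d<\pi/3$ and $a_1,a_2,a_3$ are pairwise compatible, then some $\hat a\in\mathbb C$ satisfies $|a_j-\hat a|\le|a_j|\sin d$ for $j=1,2,3$.*

*Proof.* In the first case the three arcs meet pairwise. By (6) so do the three intervals, and $y(t)=\max_a\min I_a(t)$ lies in all of them.

Now let $d<\pi/3$. If one $a_j$ vanishes then all do, because $0\notin\Sigma$. Otherwise write $a_j=e^{p_j+iq_j}$. The arguments differ pairwise by at most $2d<2\pi/3$, so they lie in an arc of length $2d$. After rotating, reflecting and relabelling, we may assume $q_1=-q_3$ and $0\le q_2\le q_3\le d$. Put
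$$
s_j=d-|q_j|,\qquad \chi(s)=\log\frac{\cos((d-s)_+)}{\cos d}\quad(s\ge0).
$$
The function $\chi$ is concave and nondecreasing, with $\chi(0)=0$ and $\chi\le\log2$. Also
$$
\Sigma=\{e^{p+iq}:\ |q|\le d,\ -\chi(d-|q|)\le p\le0\}.
$$
A common point of $a_1\Sigma$ and $a_j\Sigma$ therefore gives, for $j=2,3$,
$$
|p_j-p_1|\le\chi(2d-|q_j-q_1|)=\chi(s_1+s_j)\le\chi(2s_j).
$$
Since $\log\cosh p\le|p|/2$ for $|p|\le1$, concavity yields $\log\cosh(p_j-p_1)\le\chi(s_j)$. That is, $\cosh(p_j-p_1)\le\cos q_j/\cos d$, and this also holds for $j=1$. Expanding the square shows that this is exactly $|a_j-\hat a|\le|a_j|\sin d$ for $\hat a=e^{p_1}\cos d$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for every lag and every $\omega>0$,*
$$
\gamma_\bullet\ge\rho_\bullet(h\omega)\,g(\omega),\qquad \bullet\in\{{\rm lin},{\rm nl},{\rm ts}\}.
$$
*No filter of $y_0$ alone has level below $\bar g$. If some critical mode has $C_1x=0$, then $\gamma_{\rm ts}\ge\bar g$.*

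*Proof.* Rescale time so that $\omega=1$. Take a mode $(x_*,u_*)$ with
$$
|u_*|^2+|C_0x_*|^2=1,\qquad |Ex_*|=g:=g(1),\qquad r_*:=e^{-i\tau_0}C_1x_*\ge0 .
$$
Put $z_*=e^{-i\ell}Ex_*$ and $\chi_T=e^{it}1_{[0,T]}$. Choose $F$ with $A+BF$ Hurwitz. For $|a|=1$, apply
$$
u=Fx+\operatorname{Re}\big(a(u_*-Fx_*)\chi_T\big),\qquad v_0=-C_0x .
$$
Then $y_0=0$, and $x=\operatorname{Re}(ax_*\chi_T)+O(e^{-c|t|}+e^{-c|t-T|})$.

Given $y\in Y_a$, choose $\delta$ with $S_\delta f_a=y$. A noise $v_1$ of norm $O(1)$ then makes $y_1=r_*y1_{[0,T]}$ exactly. A filter of level $\gamma$ must therefore satisfy
$$
\|\operatorname{Re}(az_*\chi_T)-\hat z\|\le\gamma\sqrt{T/2}+O(1), \tag{7}
$$
uniformly in $a$ and $y$.

Suppose finitely many values of $a$, with mean $m$, produce the same data and hence the same $\hat z$. Averaging the squares of (7) and letting $T\to\infty$ gives $\gamma^2\ge g^2(1-|m|^2)$. We use this three times.

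- Take $a=e^{\pm id}$ and $y=\cos t$. This gives $\gamma_{\rm nl}\ge g|\sin d|$.
- If $d\ge\pi/3$, take the cube roots of unity and use Lemma 5. This gives $\gamma_{\rm nl}\ge g$.
- If $d\ge\pi/2$, take $a=\pm1$ and $y=0$, with the same $\delta$ for both. This gives $\gamma_{\rm ts}\ge g$.

The pair $a=\pm1$ also gives $\gamma\ge g$ when $y_1$ is not used or $r_*=0$. The same argument works at $\omega=0$ with a real mode. This proves the last two assertions.

Finally, let the filter be linear. Its action $\mathcal F$ on $y_1$ when $y_0=0$ is bounded on $L_2$, as the case $w=0$ shows. Let $y\in Y_1$ have harmonic $\psi$. Apply (7) with $a=e^{i\varphi}$ and $y(\cdot+\varphi)$. Bessel's inequality in $\varphi$, for the Fourier coefficients of index $\pm1$, gives
$$
\|z_*\chi_T-\psi r_*\mathcal F\chi_T\|\le\gamma\sqrt T+O(1).
$$
If $\psi=0$, then $\gamma\ge g$. Otherwise use the same inequality for $\bar\psi$ and eliminate $\mathcal F\chi_T$. This gives $\gamma\ge g|\operatorname{Im}\psi|/|\psi|$. Lemma 4 completes the proof. ∎

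Theorem 1 uses one frequency at a time. The next result will show that mixing frequencies does not lower the threshold $2\pi/3$.

**Theorem 2.** *Let $f\in L_1(\mathbb R)$ be real, with spectrum in $[-b,b]$ and real zero set $Z_f$. If $0\le db\le\pi/2$, then*
$$
\int_{\operatorname{dist}(t,Z_f)\le d}|f(t)|\,dt\le(1-\cos db)\,\|f\|_1 .
$$
*Consequently $\int f\,\operatorname{sgn}(S_\delta f)\,dt\ge(2\cos db-1)\|f\|_1$ for every measurable $\delta$ with $|\delta|\le d$.*

Sinusoids with slowly varying positive envelopes show that the constant is sharp. The functional $K$ below is the integral of Korneichuk's $\Sigma$-rearrangement, and Step 1 adapts his estimate for the slope of that rearrangement [12].

*Proof.* Take $b=1$ and $f\ne0$. Let $\mathcal E$ be the space of real $L_1$ functions with spectrum in $[-1,1]$. Its elements are entire and tend to zero at $\pm\infty$. For $\phi\in\mathcal E$ and $s\ge0$ put
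$$
K_\phi(s)=\int_0^\infty\sum_{J}\min(|J|,s)\,d\lambda\ \le\ \|\phi\|_1,
$$
where $J$ runs over the components of $\{|\phi|>\lambda\}$.

Suppose every interval on which $\phi>0$ meets a set $U_+$ in measure at most $s$. Suppose also that every interval on which $\phi<0$ meets a set $U_-$ in measure at most $s$. Integration over level sets then gives
$$
\int_{U_+}\phi-\int_{U_-}\phi\le K_\phi(s). \tag{8}
$$

*Step 1: $K_\phi(s)\le\sin(s/2)\|\phi\|_1$ for $0\le s\le\pi$.*

The positive critical values of $|\phi|$ can accumulate only at $0$. Between them, each component $J=(p,q)$ depends smoothly on $\lambda$, with $-d|J|/d\lambda=|\phi'(p)|^{-1}+|\phi'(q)|^{-1}$. A change of variables gives $K_\phi(s)=\int_0^\infty\min(t,s)\,m(t)\,dt$, where
$$
m(t)=\sum_{|J|=t}\frac1{|\phi'(p)|^{-1}+|\phi'(q)|^{-1}}\le\frac14\sum_{|J|=t}\big(|\phi'(p)|+|\phi'(q)|\big).
$$
The sums run over components at all noncritical levels. Any two components are nested or disjoint, so those of length $t$ are disjoint.

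Let $U_-$ be the union of those on which $\phi>0$, and $U_+$ the union of the others. The last sum equals $\int_{U_+}\phi''-\int_{U_-}\phi''$. Each interval of $U_-$ has $\phi'(p)>0>\phi'(q)$, so an interval on which $\phi''<0$ cannot meet two of them. The same holds for $U_+$ with signs reversed. By (8), $m(t)\le K_{\phi''}(t)/4$.

Let $\Gamma(s,t)=\min(s,t)-st/\pi$, which is nonnegative on $[0,\pi]^2$. For $\|\phi\|_1\le1$,
$$
K_\phi(s)=\frac s\pi K_\phi(\pi)+\int_0^\pi\Gamma(s,t)m(t)\,dt\le\frac s\pi+\frac14\int_0^\pi\Gamma(s,t)K_{\phi''}(t)\,dt .
$$
On the other hand,
$$
\sin\frac s2=\frac s\pi+\frac14\int_0^\pi\Gamma(s,t)\sin\frac t2\,dt .
$$
Let $\Delta\in[0,1]$ be the supremum of $K_\phi(s)-\sin(s/2)$ over $s\in[0,\pi]$ and $\phi\in\mathcal E$ with $\|\phi\|_1\le1$. By Lemma 2, $\|\phi''\|_1\le1$. Since $\int_0^\pi\Gamma\,dt\le\pi^2/8$, subtraction gives $\Delta\le\pi^2\Delta/32$. Hence $\Delta=0$.

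*Step 2.* Fix $0<t\le\pi/2$. Consider the components of $\mathbb R\setminus Z_f$ that are longer than $2t$. In each, take the pieces of length $t$ adjacent to its finite endpoints. Let $s_f(t)$ be the sum of $|f|$ over the inner ends of all these pieces.

Each term of this sum equals $\pm\int f'$ over its piece. Assign the piece to $U_+$ or $U_-$ according to that sign. Each component contains at most one piece of each kind. An interval on which $f'$ has a strict sign contains at most one zero of $f$, so it meets at most two components. By (8), Step 1 and Lemma 2,
$$
s_f(t)\le K_{f'}(2t)\le\sin t\,\|f\|_1 .
$$
Integration over $0<t<d$ gives the first inequality. The second follows because $S_\delta f$ and $f$ have the same sign wherever $\operatorname{dist}(t,Z_f)>d$. ∎

## 4 Filter design

Our filter adds a small cloud correction to a retuned on-board filter. The correction uses the signal
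$$
\tilde y=y_1-C_1\bar x=S_\delta(G_cw)+n,\qquad n=v_1+C_1\big(\bar x(t-\tau(t))-\bar x(t)\big).
$$
The Cauchy–Schwarz inequality gives $\|\phi(\cdot-\tau(\cdot))-\phi\|\le C\|\dot\phi\|$ for any bounded delay, with $C$ depending only on the bound. Moreover $\dot{\bar x}=s(sI-A)^{-1}LVw$, and $s(sI-A)^{-1}$ is stable by Assumption 2. Since $\Phi$ is strictly proper, we obtain
$$
\|n\|\le\|v_1\|+C\|Vw\|,\qquad\|\tilde y\|\le C(\|w\|+\|v_1\|). \tag{9}
$$

The first lemma retunes the on-board filter so that it has spare performance away from the critical modes.

**Lemma 6.** *If the plant is persistent, then $\gamma_0=\mu_\ell=\bar g$. For each $\kappa>0$ and all small $\epsilon>0$, there is $Q\in H_\infty$, rational if $\ell=0$, such that $H=G_\ell-QV$ satisfies*
$$
\|Hw\|^2\le\big(\gamma_0^2+\epsilon\kappa+O(\epsilon^2)\big)\|w\|^2-\epsilon\langle w,Ww\rangle\qquad\text{for all }w\in L_2. \tag{10}
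$$

*Proof.* Let $\mathcal B=\{w\in L_2(-\infty,0]:P_-Vw=0\}$, and let $w_j\in\mathcal B$ be any maximizing sequence of unit vectors. The form $\mu_\ell^2\|w\|^2-\|P_-G_\ell w\|^2$ is nonnegative on $\mathcal B$, hence weakly lower semicontinuous. It therefore vanishes at every weak limit point of $w_j$. By persistence, $w_j\to0$ weakly.

The Hankel operator of $V$ has finite rank, so $Vw_j\to0$ in norm. Thus $(I-\Pi)w_j\to0$, and
$$
\mu_\ell\le\liminf\|G\Pi w_j\|\le\bar g .
$$
Together with (4) and Theorem 1, this gives $\gamma_0=\mu_\ell=\bar g$ and $\langle w_j,Ww_j\rangle\to0$.

Consequently, on the unit vectors of $\mathcal B$ with $\langle w,Ww\rangle>\kappa$, the norm $\|P_-G_\ell w\|$ stays a fixed distance below $\gamma_0$. For small $\epsilon$ it follows that
$$
\|P_-G_\ell w\|^2\le(\gamma_0^2+\epsilon\kappa)\|w\|^2-\epsilon\langle w,Ww\rangle\qquad(w\in\mathcal B). \tag{11}
$$

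Write $W=W_++W_+^*$ with $W_+$ stable and rational, and put
$$
M=\gamma_0I+\frac{\epsilon}{\gamma_0}\Big(\frac\kappa2I-W_+\Big).
$$
For small $\epsilon$, $M$ has a stable inverse, so $P_-M$ is a bijection of $L_2(-\infty,0]$. Expanding the square shows that $\|P_-Mw\|^2$ is at least the right side of (11). Lemma 1, applied to $(G_\ell M^{-1},VM^{-1})$, yields $Q$ with $\|HM^{-1}\|_\infty\le1+\epsilon^2$. Expanding $\|Mw\|^2$ now gives (10). ∎

The second lemma extracts from the jittered data a signal that is positively correlated with the true one. Let $\mathcal V$ be the space of real trigonometric sums with frequencies $\omega_1,\dots,\omega_k$. It is finite-dimensional and invariant under time shifts.

**Lemma 7.** *In each case below there are $T_0,c>0$ and a positively homogeneous Lipschitz map $\mathcal N$ of $L_2(0,T_0)$ such that*
$$
\int_0^{T_0}f\,\mathcal N(S_\delta f)\,dt\ge c\int_0^{T_0}f^2\,dt\qquad\text{for all }f\in\mathcal V,\ |\delta|\le d. \tag{12}
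$$

*(a) $h\Omega<2\pi/3$. Here $\mathcal Ny$ is $y$ clipped at a fixed fraction of its root-mean-square value.*

*(b) $h\Omega<\pi$. Here $\mathcal N$ depends on $\delta$, but its Lipschitz bound does not.*

*(c) $k=1$ and $h\Omega<2\arctan(\pi/2)$. Here $\mathcal N$ is the identity.*

*Proof.* We begin with (c). If $\Omega=0$, then $S_\delta f=f$. Otherwise rescale to $\Omega=1$ and take $T_0=2\pi$. For $f=f_a$, the left side of (12) equals $\pi|a|^2\operatorname{Re}\psi$ for some $\psi\in\Psi$. Lemma 4 gives $\operatorname{Re}\psi\ge c_*(1-\cos\beta)>0$.

For (a) and (b) we localize Theorem 2. Choose $\Omega'>\Omega$ and $q$ with $d\Omega'<\pi/2$ and $1-\cos d\Omega'<q<1$. In case (a) we can also require $q<1/2$. There is $c_0>0$ such that $\int_0^{T_0}|f|\ge c_0T_0\|f\|_\infty$ on $\mathcal V$ for all large $T_0$.

Fix $\eta\in(0,1)$ with $1-\cos d\Omega'+6\eta/c_0\le q$. Convolution with a Fejér kernel gives a strictly positive band-limited $\phi$ with $\|\phi-1_{[0,1]}\|_1\le\eta$. For large $T_0$ and any constant $\lambda$, the function $(f-\lambda)\phi(\cdot/T_0)$ has spectrum in $[-\Omega',\Omega']$. Its real zeros are those of $f-\lambda$.

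Let $U_\lambda$ be the set of points of $[0,T_0]$ within distance $d$ of such a zero, and let $|\lambda|\le\eta\|f\|_\infty$. Apply Theorem 2, then replace $\phi$ by $1_{[0,1]}$ and $f-\lambda$ by $f$. The replacements cost at most $6\eta T_0\|f\|_\infty$, so
$$
\int_{U_\lambda}|f|\le q\int_0^{T_0}|f| . \tag{13}
$$
In particular, for $f\ne0$ the function $\min_{|s|\le d}|f(\cdot-s)|$ has positive norm in $L_2(0,T_0)$. This norm is continuous and homogeneous in $f$. By compactness,
$$
\|S_\delta f\|_{L_2(0,T_0)}\ge c\|f\|_\infty\qquad\text{uniformly in }\delta. \tag{14}
$$

In case (b), let $\mathcal Ny$ be the element $f\in\mathcal V$ that minimizes $\|y-S_\delta f\|$. By (14) this linear map is uniformly bounded, and $\mathcal NS_\delta f=f$.

In case (a), we have $f\operatorname{sgn}(S_\delta f-\lambda)\ge|f|-2|\lambda|$ outside $U_\lambda$. By (13), there is $\eta_1\in(0,\eta]$ such that, for $|\lambda|\le\eta_1\|f\|_\infty$,
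$$
\int_0^{T_0}f\operatorname{sgn}(S_\delta f-\lambda)\,dt\ge(1-2q)\int_0^{T_0}|f|-2|\lambda|T_0\ge c\|f\|_\infty .
$$
Put $\Lambda=\eta_1\|y\|/\sqrt{T_0}$ and
$$
\mathcal Ny=\max\{-\Lambda,\min\{y,\Lambda\}\}=\frac12\int_{-\Lambda}^{\Lambda}\operatorname{sgn}(y-\lambda)\,d\lambda .
$$
This map is Lipschitz. For $y=S_\delta f$, (14) gives $c\|f\|_\infty\le\Lambda\le\eta_1\|f\|_\infty$. Integration over $\lambda$ proves (12). ∎

We can now prove the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the plant be persistent at lag $\ell$. If some critical mode has $C_1x=0$, then all four levels are equal. Otherwise:*

*(a) $\gamma_{\rm nl}<\gamma_0$ if and only if $h\Omega<2\pi/3$.*

*(b) $\gamma_{\rm ts}<\gamma_0$ if and only if $h\Omega<\pi$.*

*(c) If $k=1$, then $\gamma_{\rm lin}<\gamma_0$ if and only if $h\Omega<2\arctan(\pi/2)$. The improving filter can be taken LTI, and finite-dimensional when $\ell=0$. The condition is necessary for every $k$.*

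*Proof.* By Lemma 6, $\gamma_0=\bar g$. The first assertion and all necessity claims follow from Theorem 1.

For sufficiency, note that the scalar $C_1x$ is nonzero on every critical mode. Hence $\ker W(i\omega_j)$ is spanned by one unit vector $w_j$, which we take real if $\omega_j=0$. Both $G_c(i\omega_j)w_j$ and $G_\ell(i\omega_j)w_j$ are nonzero.

Apply the map $\mathcal N$ of Lemma 7 separately on each block $[mT_0,(m+1)T_0)$, $m\in\mathbb Z$. Put $T_1=T_0$ in cases (a) and (b), and $T_1=0$ in case (c). By interpolation, choose a real stable rational column $R$ with
$$
e^{i\omega_jT_1}R(i\omega_j)^*G_\ell(i\omega_j)w_j=G_c(i\omega_j)w_j,\qquad j=1,\dots,k. \tag{15}
$$
The operator $\mathcal K=Re^{-sT_1}\mathcal N$ is causal and has finite gain. We claim that, for all disturbances and delays,
$$
\langle G_\ell w,\mathcal K\tilde y\rangle\ge c\|w\|^2-C\langle w,Ww\rangle-C\|v_1\|^2 . \tag{16}
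$$

By homogeneity and (9), it suffices to consider sequences with $\|w\|=1$, $\langle w,Ww\rangle\to0$, $v_1\to0$ and arbitrary delays. We must show that the lower limit of the left side exceeds a positive constant that does not depend on the sequence.

Along such a sequence, the spectrum of $w$ concentrates at the frequencies $\pm\omega_j$, in the directions $w_j$ and $\bar w_j$. Put $f=G_cw$. Then
$$
\|f\|\ge\min_j|G_c(i\omega_j)w_j|-o(1).
$$
By (3) and (9), $n\to0$. Hence (15) and the Lipschitz property give
$$
\langle G_\ell w,\mathcal K\tilde y\rangle=\langle f,\mathcal NS_\delta f\rangle+o(1).
$$

Since $\Phi$ is strictly proper, we can write
$$
f=\sum_j\operatorname{Re}\big(a_j(t)e^{i\omega_jt}\big)+f^\circ,\qquad \|f^\circ\|+\|\dot f^\circ\|\to0 .
$$
Here the envelopes $a_j$ are bounded in $L_2$ and their spectra shrink to $\{0\}$, so $\|\dot a_j\|\to0$. Freeze the envelopes at the start of block $m$ to obtain $f_m\in\mathcal V$. Then $\sum_m\sup|f-f_m|^2\to0$, where each supremum is over the block enlarged by $d$ on both sides. By the Lipschitz property and (12),
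$$
\langle f,\mathcal NS_\delta f\rangle=\sum_m\int_{\text{block }m}f_m\,\mathcal N(S_\delta f_m)\,dt+o(1)\ge c\|f\|^2+o(1).
$$
This proves (16).

Now let $H=G_\ell-QV$ satisfy $\|H\|_\infty\le2\gamma_0$. Since $V$ has a bounded right inverse on the axis, $\|Q\|_\infty\le C$. By (3), $\|QVw\|^2\le C\langle w,Ww\rangle$. Young's inequality and (9) then show that (16) holds with $H$ in place of $G_\ell$. The new constants $c',C'$ do not depend on $H$.

Take $Q$ from Lemma 6 with $\kappa=c'/(2C')$, and use the filter
$$
\hat z=E\bar x(\cdot-\ell)+Q\nu+\frac{\epsilon}{2C'}\,\mathcal K\tilde y . \tag{17}
$$
Its error is $e=Hw-\frac\epsilon{2C'}\mathcal K\tilde y$. When we expand $\|e\|^2$ using (10), the terms containing $W$ cancel. What remains is
$$
\|e\|^2\le(\gamma_0^2-\epsilon\kappa)\|w\|^2+\epsilon\|v_1\|^2+O(\epsilon^2)(\|w\|^2+\|v_1\|^2).
$$
For small $\epsilon$ the level is below $\gamma_0$. In case (c), the filter (17) is LTI, and it is rational if $\ell=0$. ∎

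The improvement given by (17) may be small. The next theorem shows that the full improvement allowed by Theorem 1 is approached for a lightly damped mode that only the cloud observes.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and fix $\omega>0$ and a real vector $p\ne0$. Append to (1) the mode $\dot\xi=(-\zeta+i\omega)\xi+u_\xi$, with a new disturbance $u_\xi$ taking values in $\mathbb C\cong\mathbb R^2$. Add $p\operatorname{Re}\xi$ to $z$, add $\operatorname{Re}\xi$ to $C_1x$, and leave $y_0$ unchanged. Then, for every lag $\ell\ge0$,*
$$
\lim_{\zeta\downarrow0}\frac{\gamma_\bullet}{\gamma_0}=\rho_\bullet(h\omega),\qquad\bullet\in\{{\rm lin},{\rm nl},{\rm ts}\}.
$$

*Proof.* Rescale to $\omega=1$, write $\rho=\rho_\bullet(2d)$, and fix $\eta>0$. We first construct an estimator $\hat a$ of the given class, acting on $L_2(0,2\pi)$, such that
$$
|\hat a(y)-a|\le(\rho+\eta)|a|+C\|y-S_\delta f_a\|\qquad\text{for all }a,\ y,\ \delta. \tag{18}
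$$
If $\rho=1$, take $\hat a=0$. Now let $\rho<1$. Then $d<\pi/2$, so $\|S_\delta f_a\|$ is uniformly comparable to $|a|$. With time stamps, least squares gives (18). In the linear class, Lemma 4 gives (18) for $\hat a(y)=(\pi c_*)^{-1}\int_0^{2\pi}e^{-it}y\,dt$.

In the nonlinear class, let $\|y\|=1$ and consider all $a$ with $\operatorname{dist}(y,Y_a)<\epsilon\le1/2$. They lie in a fixed compact annulus. To each attach the closed disc with centre $a$ and radius $(\rho+\eta)|a|$. For some $\epsilon$ independent of $y$, any three of these discs meet. Otherwise a limit as $\epsilon\to0$ would be a pairwise compatible triple that contradicts Lemma 5. By Helly's theorem, all the discs contain a common point $b(y)$, and $b$ is bounded. If there are no discs, put $b(y)=0$.

To obtain a measurable estimator, fix a dense sequence in the unit sphere. Put $\hat a(y)=b(y')$, where $y'$ is the first term within $\epsilon/2$ of $y$, and extend $\hat a$ by positive homogeneity. If $\operatorname{dist}(y,Y_a)<\epsilon\|y\|/2$, then (18) holds by construction. Otherwise $|\hat a(y)|+|a|\le C\operatorname{dist}(y,Y_a)$, which again gives (18).

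Now write $\xi=a(t)e^{it}$, so that $\|a\|\le\|u_\xi\|/\zeta$ and $\|\dot a\|\le2\|u_\xi\|$. Let $a_m$ be the mean of $a$ on the block $[2\pi m,2\pi(m+1))$. Then
$$
2\pi\sum_m|a_m|^2\le\|a\|^2,\qquad\sum_m\sup|a-a_m|^2\le C\|\dot a\|^2,
$$
where the suprema may be taken over blocks enlarged by any fixed length.

Form $\tilde y$ with the observer of the original plant, and let $N$ be the total norm of the disturbances. On block $m$, $\tilde y$ equals $S_\delta f_{a_me^{-i\tau_0}}$ plus a remainder. By (9), the remainders have total norm at most $CN$, with $C$ independent of $\zeta$.

Let $\hat a_m$ be the estimate from block $m$. During block $m+1$, output
$$
\hat z(t)=E\bar x(t-\ell)+p\operatorname{Re}\big(\hat a_me^{i(t+\tau_0-\ell)}\big).
$$
By (18),
$$
\|e\|\le|p|\Big(\pi\sum_m|\hat a_me^{i\tau_0}-a_m|^2\Big)^{1/2}+CN\le\Big(\frac{(\rho+\eta)|p|}{\sqrt2\,\zeta}+C_\eta\Big)N .
$$
The choice $\hat a=0$ likewise gives $\gamma_0\le|p|/(\sqrt2\zeta)+C$. Finally, the eigenvector of the appended mode shows that $g(1)\ge|p|/(\sqrt2\zeta)$. Theorem 1 therefore supplies the matching lower bounds for $\gamma_\bullet$ and $\gamma_0$. Let $\zeta\to0$ and then $\eta\to0$. ∎

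## 5 Suspension example

Consider the quarter car of [1]. Its states are the tire deflection $x_1$, wheel velocity $x_2$, suspension deflection $x_3$, body velocity $x_4$ and road velocity $x_5$. We give each disturbance its own channel:
$$
\begin{aligned}
\dot x_1&=x_2-x_5-\alpha u_1,&M_{us}\dot x_2&=-k_{us}x_1+k_sx_3+c_s(x_4-x_2),\\
\dot x_3&=x_4-x_2,&M_s\dot x_4&=-k_sx_3-c_s(x_4-x_2),\qquad\dot x_5=D_ru_2 .
\end{aligned}
$$
All parameters are positive. The target is $z=(x_1,\dots,x_4)$, the on-board signal is $y_0=\sigma^{-1}(x_2,x_3,x_4)+v_0$, and the cloud sends $x_5$. Assumption 2 holds, and the kernel of $A$ is spanned by $(0,1,0,1,1)$.

The transfer function from $u$ to $x_1$ is stable and strictly proper. Let $\sigma_c$ be its $H_\infty$ norm. The identity
$$
|Ex|^2-\sigma^2(|u|^2+|C_0x|^2)=|x_1|^2-\sigma^2|u|^2 \tag{19}
$$
shows that $g(0)=\sigma$, because every mode at $\omega=0$ has $x_1=0$.

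The cloud sees every critical mode. At $\omega=0$, such a mode lies in the kernel of $A$. At $\omega>0$, it minimizes $|u|$ for a given nonzero road input $\alpha u_1+D_ru_2/(i\omega)$, which forces $u_2\neq0$ and hence $x_5\ne0$. There are two regimes.

- **Noisy on-board sensors, $\sigma>\sigma_c$.** By (19), the plant is persistent at zero lag and $\Omega=0$. A finite-dimensional LTI filter profits from the cloud for every bounded delay interval.
- **Accurate on-board sensors, $\sigma<\sigma_c$.** By (19), $\bar g>g(0)$, so $\Omega>0$. Theorem 3 gives finite jitter limits for every sufficiently long lag, and at zero lag whenever the LMI of Lemma 3 is feasible.

For a sense of scale, the masses and stiffnesses in [1] give an undamped body frequency of about $5.4$ rad/s. If $\Omega$ takes this value, the three limits on $h$ are about $0.37$ s, $0.39$ s and $0.58$ s.

The table below evaluates the ratios of Theorem 4.

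| $h\omega$ | 1.0 | 1.5 | 2.05 | 2.5 | 3.2 |
|---|---|---|---|---|---|
| linear | 0.49 | 0.74 | 1 | 1 | 1 |
| nonlinear | 0.48 | 0.68 | 0.85 | 1 | 1 |
| time stamps | 0 | 0 | 0 | 0 | 1 |

The linear ratio rises continuously to $1$. The nonlinear ratio jumps from $\sqrt3/2$ to $1$ at $h\omega=2\pi/3$, where three sinusoids that sum to zero can first produce the same data.

## 6 Conclusions

For persistent plants, we have found the exact jitter at which a scalar delayed measurement stops improving the optimal $H_\infty$ level. When the measurement sees the critical modes, the limit is $2\pi/(3\Omega)$ without time stamps and $\pi/\Omega$ with them. For linear filters and one critical frequency it is $2\arctan(\pi/2)/\Omega$. Sending the data earlier does not move these limits. For all plants under Assumption 2, we have given lower bounds on the three levels whose constants cannot be improved.

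Two cases remain open. One is a short lag at which a transient attains the supremum (2). The other is the sufficiency of the linear threshold when several frequencies are critical. Theorem 1 applies in both.

## References

1. Z. Li, I. Kolmanovsky, E. Atkins, J. Lu and D. Filev, "H-infinity filtering for cloud-aided semi-active suspension with delayed information," arXiv:1701.02714, 2017.
2. K. M. Nagpal and R. Ravi, "$H_\infty$ control and estimation problems with delayed measurements: state-space solutions," *SIAM J. Control Optim.*, vol. 35, 1997.
3. S. Wu, S. Shivakumar, M. M. Peet and C. Hua, "$H_\infty$-optimal observer design for linear systems with delays in states, outputs and disturbances," arXiv:2004.04482, 2020.
4. E. Fridman, U. Shaked and L. Xie, "Robust $H_\infty$ filtering of linear systems with time-varying delay," *IEEE Trans. Automat. Control*, vol. 48, 2003.
5. C.-Y. Kao and A. Rantzer, "Stability analysis of systems with uncertain time-varying delays," *Automatica*, vol. 43, 2007.
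6. E. Shustin and E. Fridman, "An improved stability method for linear systems with fast-varying delays," arXiv:math/0511375, 2005.
7. D. Schwarzmann and J. Lunze, "Robust control design for LTI systems with sampling-time jitter," arXiv:2611.17046, 2026.
8. R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Automat. Control*, vol. 52, 2007.
9. D. S. Weller and V. K. Goyal, "Nonlinear digital post-processing to mitigate jitter in sampling," arXiv:0809.4244, 2008.
10. K. Gröchenig, "Reconstruction algorithms in irregular sampling," *Math. Comp.*, vol. 59, 1992.
11. D. L. Donoho and B. F. Logan, "Signal recovery and the large sieve," *SIAM J. Appl. Math.*, vol. 52, 1992.
12. N. P. Korneichuk, *Exact Constants in Approximation Theory*. Cambridge University Press, 1991.
13. B. A. Francis, *A Course in $H_\infty$ Control Theory*. Springer, 1987; C. Foias and A. E. Frazho, *The Commutant Lifting Approach to Interpolation Problems*. Birkhäuser, 1990.
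14. R. P. Boas, *Entire Functions*. Academic Press, 1954.
15. L. Mirkin and G. Meinsma, "When does the $H^\infty$ fixed-lag smoothing performance saturate for a finite smoothing lag?" *IEEE Trans. Automat. Control*, vol. 49, 2004.
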